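\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}

\title{\Large\bfseries On the termination of BFGS on conical non-smooth functions\\ with any number of pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The BFGS method with an Armijo--Wolfe line search is widely used on non-smooth problems. Xie and W\"achter proved that on the maximum of two affine functions with linearly independent gradients, it stops after finitely many iterations with a direction of unbounded descent. We extend this result to any number of such pieces, and to every sublinear function from any starting point with negative value. If the Armijo parameter satisfies $c_1>1/3$, the method terminates, and we bound the number of iterations. For arbitrary line search parameters, it either terminates or drives the objective to $-\infty$ geometrically, at a rate independent of the function and the dimension. Finite termination does require a condition on $c_1$: for $c_1\le 10^{-3}$ and three or more pieces, there are infinite runs that never generate an unbounded direction.
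\end{abstract}

\section{Introduction}

The Broyden--Fletcher--Goldfarb--Shanno (BFGS) method builds a quadratic model of the objective from differences of gradients. It was designed for smooth functions, and its classical convergence theory, due to Powell \cite{powell}, needs a bounded Hessian. Lewis and Overton \cite{LO} nevertheless found that with an Armijo--Wolfe line search it is effective on many non-smooth problems.

A basic test of this behavior is a function that decreases without bound along a kink. The gradient method can stall at such a kink \cite{AO20}. Lewis and Zhang \cite{LZ} showed that BFGS with their inexact line search cannot stall at a non-stationary point of the maximum of two affine functions. Xie and W\"achter \cite[Theorem IV.1]{XW} considered $|v_1\T x|+v_2\T x$ with linearly independent $v_1,v_2$. They proved that for all line search parameters $0<c_1<c_2<1$ and all acceptable step sizes, BFGS terminates after finitely many iterations with an unbounded direction. On two-piece functions of this type, the unscaled memoryless variant either terminates or drives the objective to $-\infty$, while the scaled variant can fail \cite{AO26}.

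Work on other non-smooth functions has mostly concerned convergence to a minimizer. Guo and Lewis \cite{GL} treated isolated non-smooth minimizers, and Gebken \cite{gebken} obtained criticality of limits under assumptions on the quasi-Newton matrices. Recently, Xie \cite{xie} proved convergence for several classes of convex functions, including all norms. He also constructed a convex piecewise linear function on which BFGS converges to a non-stationary corner. Lemma 2 and Theorem 2 of that paper imply that an infinite run in the setting below has function values tending to $-\infty$. They give no rate, and they do not decide whether infinite runs exist. To our knowledge, finite termination has remained open beyond two pieces. Guo and Lewis \cite[Section 6]{GLres} ask a related termination question for BFGS updates without a line search.

In this paper we consider convex functions that are positively homogeneous about some point, called an apex, and we start below the value at the apex. This covers, from every starting point, the maximum of any number of affine functions with linearly independent gradients. It also covers $\|Ax\|+v\T x$ for every norm and every $v$ outside the row space of $A$. We prove three results.
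\begin{itemize}
\item If $c_1>1/3$, then BFGS terminates. Our bound on the number of iterations is linear in the dimension, apart from two affinely invariant measures of the initialization.
\item For all $0<c_1<c_2<1$, the decrease of the objective along an infinite run grows at least like $\exp\bigl(c_1(1-c_2)k/2\bigr)$.
\item If $c_1\le10^{-3}$, then infinite runs exist on every maximum of three or more affine functions with linearly independent gradients. Within this class, two is therefore the largest number of pieces for which termination holds for all line search parameters.
\end{itemize}

Comparing determinants with an upper bound on the Hessian approximation goes back to Powell. We also use Xie's energy identity \cite[Lemma 2]{xie}, and our Lemma \ref{lem:lower} is a product estimate of the same type as \cite[Theorem 2]{xie}. The new ingredients are a bound on the \emph{two} smallest eigenvalues of the Hessian approximation and a telescoping inequality that is incompatible with this bound when $c_1>1/3$. Self-similar cycles appear in earlier counterexamples \cite{dai,masc,xie}, and \cite{xie} also perturbs one along a stable manifold. Those cycles have bounded function values, whereas ours expands.

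Section \ref{sec:problem} describes the setting, and Section \ref{sec:relations} derives the relations between consecutive iterations. Section \ref{sec:main} states the results and proves the positive ones. Section \ref{sec:example} constructs the infinite run, and Section \ref{sec:conclusion} concludes.

\textbf{Notation.} We write $x^{(i)}$ for the components of a vector $x$, and $[K]=\{0,1,\dots,K\}$. Logarithms are natural. In the proofs, $\|\cdot\|$ is the Euclidean norm.

\section{Description of the problem}\label{sec:problem}

Let $f:\R^n\to\R$ be convex, with $n\ge2$, and fix $0<c_1<c_2<1$. The algorithm is given a point $x_0$ and a positive definite matrix $H_0$. In iteration $k$ it sets $g_k=\nabla f(x_k)$ and $p_k=-H_kg_k$. It then selects any $\alpha_k>0$ that satisfies the Armijo--Wolfe conditions
\begin{align}
f(x_k+\alpha_kp_k)&\le f(x_k)+c_1\alpha_k\,g_k\T p_k,\label{eq:armijo}\\
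f'(x_k+\alpha_kp_k;p_k)&\ge c_2\,g_k\T p_k.\label{eq:wolfe}
\end{align}
With $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, the next matrix is
\begin{equation}\label{eq:update}
H_{k+1}=\Bigl(I-\frac{s_ky_k\T}{y_k\T s_k}\Bigr)H_k\Bigl(I-\frac{y_ks_k\T}{y_k\T s_k}\Bigr)+\frac{s_ks_k\T}{y_k\T s_k},
\end{equation}
which is again positive definite. As in \cite{LO,XW,xie}, we consider runs along which the gradients exist.

\begin{assumption}\label{as:diff}
The function $f$ is differentiable at every iterate.
\end{assumption}

The algorithm \textbf{terminates} in iteration $k$ if no step size satisfies \eqref{eq:armijo} and \eqref{eq:wolfe}. In that case $f$ is unbounded below on the ray from $x_k$ in direction $p_k$. Otherwise there would be a largest step size satisfying \eqref{eq:armijo}. By convexity, the directional derivative there would be at least $c_1g_k\T p_k$, so \eqref{eq:wolfe} would hold as well. We say that the algorithm \textbf{does not terminate up to iteration $K$} if the steps $s_0,\dots,s_K$ are all taken.

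We call $f$ \textbf{conical with apex $z$} if $x\mapsto f(z+x)-f(z)$ is sublinear, that is, convex and positively homogeneous of degree one.

\begin{assumption}\label{as:cone}
The function $f$ is conical with an apex $z$ such that $f(x_0)<f(z)$.
\end{assumption}

For the following two families, Assumption \ref{as:cone} holds for \emph{every} $x_0$. The first is
\begin{equation}\label{eq:max}
f(x)=\max_{1\le i\le m}\,(v_i\T x+\beta_i),\qquad v_1,\dots,v_m\text{ linearly independent}.
\end{equation}
Here the system $v_i\T z+\beta_i=t$, $1\le i\le m$, is solvable for every $t$, and each solution is an apex with value $t$. The second is
\begin{equation}\label{eq:norm}
f(x)=\varphi(Ax)+v\T x,\qquad \varphi\text{ sublinear},\quad v\notin\operatorname{range}A\T.
\end{equation}
Here every $z\in\ker A$ is an apex, and $f(z)=v\T z$ takes all real values. Both families contain the functions of \cite{XW}. In \eqref{eq:norm}, $\varphi$ may have any number of linear pieces, or need not be piecewise linear at all.

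We measure the initialization by
\begin{equation}\label{eq:RQ}
R=\frac{(x_0-z)\T H_0^{-1}(x_0-z)}{f(z)-f(x_0)},\qquad
Q=\frac{\max_{g\in\partial f(z)}g\T H_0g}{f(z)-f(x_0)}.
\end{equation}
The algorithm is invariant under invertible affine changes of variables, provided $H_0$ is transformed accordingly \cite{LO,XW}. So are $R$ and $Q$. In the proofs of the positive results we may therefore take
\[
z=0,\qquad f(0)=0,\qquad H_0=I.
\]
Put $F_k=-f(x_k)$, which is positive and increasing in $k$. Since $f$ is sublinear, every $g_k$ belongs to $\partial f(0)$, and
\begin{equation}\label{eq:euler}
g_k\T x_k=-F_k,\qquad g_j\T x_k\le-F_k,\qquad \|g_k\|^2\le QF_0,\qquad\|x_0\|^2=RF_0.
\end{equation}
In particular, $g_k\neq0$.

\section{Iterative relations}\label{sec:relations}

Let $\kappa=1/c_1-1$ and $\omega=1-c_2$, and define
\[
q_k=g_k\T H_kg_k,\qquad d_k=-g_k\T s_k,\qquad e_k=y_k\T s_k,\qquad h_k=\frac{d_k^2}{e_k},\qquad\Delta_k=F_{k+1}-F_k.
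\]
These numbers are positive, and the line search conditions read
\begin{equation}\label{eq:ls}
\Delta_k\ge c_1d_k,\qquad e_k\ge\omega d_k.
\end{equation}
Let $B_k=H_k^{-1}$. Then $B_ks_k=-\alpha_kg_k$ and $s_k\T B_ks_k=d_k^2/q_k$. The matrix
\[
M_k=B_k-\frac{g_kg_k\T}{q_k}=B_k-\frac{B_kp_kp_k\T B_k}{p_k\T B_kp_k}
\]
is positive semidefinite, and its kernel is spanned by $p_k$. The standard formulas for the direct BFGS update and its determinant \cite[Chapter 6]{NW} become
\begin{equation}\label{eq:B}
B_{k+1}=M_k+\frac{y_ky_k\T}{e_k},\qquad \det B_{k+1}=\frac{q_k}{h_k}\det B_k.
\end{equation}
We follow the position of the search line relative to the apex through
\[
P_k=x_k\T M_kx_k,\qquad r_k=y_k\T x_{k+1},\qquad b_k=\frac{r_k^2}{e_k}.
\]
Note that $P_0\le\|x_0\|^2=RF_0$. Identity \eqref{eq:P} below is \cite[Lemma 2]{xie}, written for $M_k$ in place of $B_k$.

\begin{lemma}\label{lem:energy}
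If the step $s_k$ is taken, then $r_k=d_k-\Delta_k\in[0,e_k]$, $b_k\le\kappa\Delta_k$, and
\begin{equation}\label{eq:P}
P_{k+1}=P_k+b_k-\frac{F_{k+1}^2}{q_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:euler}, $r_k=-F_{k+1}-g_k\T(x_k+s_k)=d_k-\Delta_k$. The second relation in \eqref{eq:euler} gives both $r_k\ge0$ and $e_k-r_k=-y_k\T x_k\ge0$. Hence $b_k\le r_k\le\kappa\Delta_k$, by \eqref{eq:ls}. Since $M_ks_k=0$, formula \eqref{eq:B} gives $x_{k+1}\T B_{k+1}x_{k+1}=P_k+b_k$. Subtracting $(g_{k+1}\T x_{k+1})^2/q_{k+1}$ yields \eqref{eq:P}.
\end{proof}

Next consider the point of the segment $[x_k,x_{k+1}]$ at which the linear functions $g_k\T x$ and $g_{k+1}\T x$ agree, namely
\[
w_k=x_{k+1}-\frac{r_k}{e_k}s_k=x_k+\Bigl(1-\frac{r_k}{e_k}\Bigr)s_k.
\]
It satisfies
\begin{equation}\label{eq:w}
y_k\T w_k=0,\qquad w_k\T M_kw_k=P_k,\qquad W_k:=-g_k\T w_k=-g_{k+1}\T w_k\ge F_k.
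\end{equation}

\begin{lemma}\label{lem:step}
If the step $s_k$ is taken, then $P_k>0$ and
\begin{equation}\label{eq:step}
h_k\le q_{k+1}+(2+\kappa)\Delta_k-\frac{F_k^2}{P_k}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $w_k$ is nonzero and orthogonal to $y_k$, while $y_k\T s_k>0$. So $w_k$ is not a multiple of $s_k$, and $P_k>0$.

By \eqref{eq:B} and \eqref{eq:w}, the vectors $w_k$ and $s_k$ are orthogonal in the inner product defined by $B_{k+1}$. Their squared lengths are $P_k$ and $e_k$. Bessel's inequality for the vector $H_{k+1}g_{k+1}$ gives
\[
q_{k+1}\ge\frac{(g_{k+1}\T w_k)^2}{P_k}+\frac{(g_{k+1}\T s_k)^2}{e_k}\ge\frac{F_k^2}{P_k}+\frac{(e_k-d_k)^2}{e_k}.
\]
Moreover, since $d_k=\Delta_k+r_k$,
\[
h_k-\frac{(e_k-d_k)^2}{e_k}=2d_k-e_k=2\Delta_k+b_k-\frac{(e_k-r_k)^2}{e_k}\le(2+\kappa)\Delta_k.
\]
The two inequalities together give \eqref{eq:step}.
\end{proof}

\section{Main result}\label{sec:main}

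\begin{theorem}[Main result]\label{thm:main}
For all $0<c_1<c_2<1$ there is a constant $C$, depending only on $c_1$ and $c_2$, with the following property. Let Assumptions \ref{as:diff} and \ref{as:cone} hold, and put
\[
K_0=C\bigl(1+R+n\log(2+Q)\bigr),
\]
with $R$ and $Q$ as in \eqref{eq:RQ}. Suppose the algorithm does not terminate up to iteration $K$.
\begin{enumerate}
\item[(i)] The function values satisfy
\[
f(z)-f(x_K)\ge\bigl(f(z)-f(x_0)\bigr)\exp\Bigl(\frac{c_1(1-c_2)}{2}\,(K-K_0)\Bigr).
\]
\item[(ii)] If $c_1>1/3$, then $K\le K_0$. The algorithm thus terminates, with a search direction along which $f$ is unbounded below.
\end{enumerate}
In particular, both statements apply to \eqref{eq:max} and \eqref{eq:norm} for every initialization.
\end{theorem}

The next theorem, proved in Section \ref{sec:example}, shows that (ii) needs a lower bound on $c_1$. It also shows that the geometric growth in (i) cannot be replaced by a faster order of growth.

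\begin{theorem}\label{thm:example}
Let $f$ be of the form \eqref{eq:max} with $m\ge3$, and let $0<c_1\le10^{-3}$ and $c_1<c_2<1$. There are $x_0$, a positive definite $H_0$ and Armijo--Wolfe step sizes for which Assumption \ref{as:diff} holds and the algorithm never terminates. Along this run, $f$ is bounded below on every search ray, and $|f(x_k)|=O(2^k)$.
\end{theorem}

We prove Theorem \ref{thm:main} by estimating one product from both sides. Note that $c_1>1/3$ means $\kappa<2$. Let $\delta=1-\kappa/2$ in that case, and $\delta=1$ otherwise. Define
\[
T=1+\frac{4Q}{\delta\omega^2},\qquad \mu=\frac{2}{c_1\omega},
\]
and
\[
\chi_k=\frac{h_k+\delta F_0}{q_{k+1}},\qquad\pi_k=\frac{P_k}{F_k},\qquad u_k=\frac{\Delta_k}{F_{k+1}},\qquad U_k=\sum_{j<k}u_j.
\]
Since $u_k=1-F_k/F_{k+1}\le\log(F_{k+1}/F_k)$, we have
\begin{equation}\label{eq:U}
0<u_k<1,\qquad U_k\le\log(F_k/F_0),\qquad \pi_0\le R.
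\end{equation}
The lower bound on the product comes from the eigenvalues of $B_K$.

\begin{lemma}\label{lem:lower}
If the algorithm does not terminate up to iteration $K$, then
\[
\prod_{k<K}\chi_k\ge\frac{F_K}{R\,T^n\,\pi_K\,F_0}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B_K$. We first bound the two smallest. Consider the $n\times2$ matrices $X=[w_K,s_K]$ and $Y=[g_K,y_K]$. Taking a Schur complement, we find
\[
\lambda_{n-1}\lambda_n\det(X\T X)\le\det(X\T B_KX)=(s_K\T B_Ks_K)(w_K\T M_Kw_K)=\frac{d_K^2P_K}{q_K}.
\]
By \eqref{eq:w}, $\det(Y\T X)=-W_Ke_K$. Also $\det(Y\T Y)\le(QF_0)^2$, because this is the Gram determinant of $g_K$ and $g_{K+1}$. The Cauchy--Binet and Cauchy--Schwarz inequalities give
\[
(\omega F_Kd_K)^2\le\det(Y\T X)^2\le(QF_0)^2\det(X\T X).
\]
Since $Q/\omega\le T$, it follows that
\begin{equation}\label{eq:small}
q_K\lambda_{n-1}\lambda_n\le T^2F_0^2\,\frac{P_K}{F_K^2}.
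\end{equation}

For the other eigenvalues, let $\widetilde B=I+\sum_{k<K}y_ky_k\T/(Te_k)$. Then $B_K\preceq T\widetilde B$ by \eqref{eq:B}, and $\widetilde B\succeq I$. Adding a matrix $aa\T$ to a matrix that dominates $I$ multiplies the determinant by at most $1+\|a\|^2$. Hence
\begin{equation}\label{eq:large}
\lambda_1\cdots\lambda_{n-2}\le T^{n-2}\det\widetilde B\le T^{n-2}\prod_{k<K}\Bigl(1+\frac{4QF_0}{Te_k}\Bigr)\le T^{n-2}\prod_{k<K}\frac{h_k+\delta F_0}{h_k}.
\end{equation}
The last step uses $e_k\ge\omega^2h_k$ and $4Q/(T\omega^2)\le\delta$.

Finally, \eqref{eq:B} gives $q_K\det B_K=q_0\prod_{k<K}q_{k+1}/h_k$. Multiplying \eqref{eq:small} and \eqref{eq:large}, we obtain
\[
q_0\le T^nF_0^2\,\frac{\pi_K}{F_K}\prod_{k<K}\chi_k.
\]
The claim follows from $q_0=\|g_0\|^2\ge F_0^2/\|x_0\|^2=F_0/R$.
\end{proof}

The first upper bound holds for all line search parameters.

\begin{lemma}\label{lem:upper1}
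If the step $s_k$ is taken, then $\log\chi_k\le\pi_k-\pi_{k+1}+\mu u_k-1$.
\end{lemma}

\begin{proof}
Dividing \eqref{eq:P} by $F_{k+1}$ gives
\[
\frac{F_{k+1}}{q_{k+1}}=\frac{P_k+b_k}{F_{k+1}}-\pi_{k+1}\le\pi_k-\pi_{k+1}+\kappa u_k.
\]
By \eqref{eq:ls} we have $h_k\le\Delta_k/(c_1\omega)$, and so
\[
\frac{h_k+\delta F_0}{F_{k+1}}\le\frac{u_k}{c_1\omega}+1.
\]
The product of the two left-hand sides is $\chi_k$. Apply $\log t\le t-1$ to each factor, and use $\kappa+1/(c_1\omega)\le\mu$.
\end{proof}

The second upper bound is where the value $1/3$ enters. Define
\[
S_k=2F_k-P_k.
\]
When $c_1>1/3$ we have $2-\kappa=2\delta$, so Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:S}
S_{k+1}\ge S_k+2\delta\Delta_k+\frac{F_{k+1}^2}{q_{k+1}}.
\end{equation}

\begin{lemma}\label{lem:upper2}
Let $c_1>1/3$. If the step $s_k$ is taken and $S_k>0$, then
\[
\chi_k\le\frac{S_{k+1}}{S_k}\exp(-\delta u_k).
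\]
\end{lemma}

\begin{proof}
Since $P_k+S_k=2F_k$, the Cauchy--Schwarz inequality yields
\[
\frac{F_k^2}{P_k}+\frac{F_{k+1}^2}{S_k}\ge\frac{(F_k+F_{k+1})^2}{2F_k}=2F_k+2\Delta_k+\frac{\Delta_k^2}{2F_k}\ge(2+\kappa)\Delta_k+\Bigl(2-\frac{\kappa^2}{2}\Bigr)F_k.
\]
The last term equals $\delta(2+\kappa)F_k$, which is at least $\delta F_0$. Together with \eqref{eq:step}, this gives
\[
h_k+\delta F_0\le q_{k+1}+\frac{F_{k+1}^2}{S_k}.
\]
Now divide by $q_{k+1}$, and use \eqref{eq:S} and $0<S_{k+1}\le2F_{k+1}$:
\[
\chi_k\le\frac{S_k+F_{k+1}^2/q_{k+1}}{S_k}\le\frac{S_{k+1}-2\delta\Delta_k}{S_k}\le\frac{S_{k+1}}{S_k}(1-\delta u_k).
\]
It remains to note that $1-\delta u_k\le\exp(-\delta u_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sum the inequality of Lemma \ref{lem:upper1} over $k<K$ and compare with Lemma \ref{lem:lower}. Since $F_K\ge F_0$, we get
\[
-\log R-n\log T-\log\pi_K\le\pi_0-\pi_K+\mu U_K-K.
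\]
Using $\log\pi_K\le\pi_K$, $\log R\le R$ and $\pi_0\le R$, we conclude that
\begin{equation}\label{eq:K}
K\le2R+n\log T+\mu U_K.
\end{equation}
The ratio $\log T/\log(2+Q)$ is bounded in terms of $c_1$ and $c_2$. Statement (i) therefore follows from \eqref{eq:K} and $U_K\le\log(F_K/F_0)$.

For (ii), let $c_1>1/3$. In view of \eqref{eq:K}, it suffices to bound $U_K$. Let $J$ be the smallest $k\in[K]$ with $\delta F_k\ge RF_0$, and let $J=K$ if there is none. If $J\ge1$, then \eqref{eq:U} gives $U_J\le1+\log(F_{J-1}/F_0)\le1+\log(R/\delta)$. In all cases, therefore,
\begin{equation}\label{eq:UJ}
U_J\le R/\delta.
\end{equation}
This settles the case $J=K$, so assume $J<K$.

Summing \eqref{eq:S} shows that
\[
S_k\ge S_0+2\delta(F_k-F_0)\ge2\delta F_k-RF_0.
\]
Thus $S_k\ge RF_0>0$ for $J\le k\le K$, and in particular $\pi_K\le2$. We apply Lemma \ref{lem:upper1} for $k<J$ and Lemma \ref{lem:upper2} for $J\le k<K$. With Lemma \ref{lem:lower}, this gives
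\[
\frac{F_K}{2RT^nF_0}\le\prod_{k<K}\chi_k\le\exp(R+\mu U_J)\,\frac{S_K}{S_J}\,\exp\bigl(-\delta(U_K-U_J)\bigr).
\]
Since $S_K/S_J\le2F_K/(RF_0)$, the factor $F_K$ cancels, and we are left with
\begin{equation}\label{eq:UK}
\delta(U_K-U_J)\le R+\mu U_J+n\log T+\log4.
\end{equation}
Substituting \eqref{eq:UJ} and \eqref{eq:UK} into \eqref{eq:K} proves (ii).
\end{proof}

\begin{remark}
The dependence on the dimension in (ii) is nearly optimal. Take $f(x)=\max_ix^{(i)}$, $H_0=I$, $z=0$, and $x_0$ close to $-(1/n,\dots,1/n)\T$. Then $R$ is close to $1$ and $Q$ is close to $n$, so $K_0=O(n\log n)$. On the other hand, \eqref{eq:update} shows by induction that $p_k$ lies in the span of $g_0,\dots,g_k$. For $k<n-1$ it therefore has a zero component, and $f$ is bounded below on the search ray. The algorithm cannot terminate before iteration $n-1$.
\end{remark}

\begin{remark}
The condition $f(x_0)<f(z)$ cannot be dropped from (i). The run in \cite[Theorem 10]{xie}, valid for $c_1\le1/3$, uses three linear pieces whose maximum is unbounded below. It converges to their common apex from above.
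\end{remark}

\begin{remark}
The theorem applies locally to any convex piecewise linear $f$. Given a point $z$, let $\hat f$ be the maximum of the pieces that are active at $z$. As long as only these pieces are visited, a run on $f$ is a run on the conical function $\hat f$. If $0$ is not in the affine hull of $\partial f(z)$, some vector $v$ satisfies $g\T v=1$ for all $g\in\partial f(z)$. Then every $z+tv$ is an apex of $\hat f$, so Assumption \ref{as:cone} holds. For $c_1>1/3$, part (ii) bounds the number of consecutive iterations that can be spent on these pieces.
\end{remark}

\begin{remark}
For two pieces, an iteration bound for every $c_1$ can be read off from \cite[Lemma IV.4]{XW}. In the notation of that paper, if there is no termination up to iteration $K\ge2$, then for $k\in[K-2]$
\[
\psi_{k+1}=\psi_k-\frac{\psi_k-a_k}{1-\delta_k},\qquad \max\{1,\delta_k\psi_k\}<a_k<\psi_k.
\]
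Condition \eqref{eq:armijo} takes the form $(\psi_k-a_k)/(1-\delta_k)\ge c_1a_k/\delta_k$. Hence $\psi_{k+1}\le(1-c_1)\psi_k$, and $K\le2+c_1^{-1}\log\psi_0$.
\end{remark}

\section{A run that does not terminate}\label{sec:example}

We first construct an exactly self-similar run in the plane. We then perturb it into a run on three linearly independent pieces. Let $\varepsilon=11/486$ and
\[
\phi(x)=\max\bigl\{-x^{(1)},\;-\varepsilon x^{(1)}-\tfrac19x^{(2)},\;-x^{(2)}\bigr\},\qquad x\in\R^2.
\]

\begin{lemma}\label{lem:planar}
There are a number $\Lambda\in(14,15)$ and an infinite BFGS run on $\phi$ such that
\[
x_{k+4}=\Lambda x_k,\qquad H_{k+4}=\Lambda H_k,\qquad\alpha_{k+4}=\alpha_k.
\]
Exactly one piece is active at each iterate, and for all $k$
\begin{equation}\label{eq:strict}
\phi(x_k)<0,\qquad\phi(x_{k+1})<\phi(x_k)+10^{-3}g_k\T s_k,\qquad g_k\T s_k<0<g_{k+1}\T s_k.
\end{equation}
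\end{lemma}

\begin{proof}
Put $a_0=\frac1{18}-\varepsilon$, $a_1=\frac5{18}-\varepsilon$, $a_2=\frac29-\varepsilon$, and
\[
L=\frac{8(1+a_1)}{a_1(1+a_2)}=\frac{592920}{18073},\qquad
\Lambda=\frac{13(1+a_1)}{a_0(1+a_0)L}=\frac{234949}{16064}.
\]
Define $g_k$, $s_k$ and $M_k=\nu_k\eta_k\eta_k\T$ by the following table.
\[
\begin{array}{cccccc}
\toprule
k&g_k\T&s_k\T&\eta_k\T&\nu_k&e_k\\
\midrule
0&(-1,0)&L\,(1,-1/2)&(1/2,1)&\Lambda/234&L(1+a_0)\\
1&(-\varepsilon,-1/9)&32\,(-1,5/2)&(5/2,1)&1/(18a_1L)&32(1+a_1)\\
2&(-1,0)&40\,(1,-2)&(2,1)&1/144&120\\
3&(0,-1)&39\,(-1,13/2)&(13/2,1)&1/1170&585/2\\
\bottomrule
\end{array}
\]
Extend these to all integers $k$ by $g_{k+4}=g_k$, $s_{k+4}=\Lambda s_k$ and $M_{k+4}=M_k/\Lambda$. The last column lists $e_k=y_k\T s_k$, where $y_k=g_{k+1}-g_k$. Note that $M_ks_k=0$ and $d_k=-g_k\T s_k>0$. Set
\[
B_{k+1}=M_k+y_ky_k\T/e_k.
\]
This matrix is positive definite, because $\eta_k\T s_k=0$ and $y_k\T s_k>0$.

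We claim that $B_{k+1}-M_{k+1}$ annihilates a nonzero vector $\zeta_k$ orthogonal to $g_{k+1}$. Take $\zeta_0=(1/9,-\varepsilon)\T$, $\zeta_1=\zeta_3=(0,1)\T$ and $\zeta_2=(1,0)\T$. Multiply the four equations $B_{k+1}\zeta_k=M_{k+1}\zeta_k$ by $18L(1+a_0)$, $288(1+a_1)$, $360$ and $1170$, respectively. By the definitions of $L$ and $\Lambda$, they become
\begin{align*}
(1+a_1)\eta_0+2y_0&=(1+a_0)\eta_1,& 2(1+a_2)\eta_1+y_1&=2(1+a_1)\eta_2,\\
5\eta_2+3y_2&=2\eta_3,&\eta_3+4y_3&=5\eta_0.
\end{align*}
All four hold, since $y_0=-y_1=(1-\varepsilon,-1/9)\T$ and $y_2=-y_3=(1,-1)\T$.

It follows that $B_k=M_k+\gamma_kg_kg_k\T$ for some scalar $\gamma_k$, and $s_k\T B_ks_k>0$ shows that $\gamma_k>0$. Thus $B_ks_k=-\alpha_kg_k$ with $\alpha_k=\gamma_kd_k>0$. This gives $d_k=\alpha_kq_k$ for $q_k=g_k\T B_k^{-1}g_k$, so $\gamma_k=1/q_k$. The matrices $B_k$ therefore obey the BFGS update \eqref{eq:B}, and the $s_k$ are BFGS steps.

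Finally, let $x_0=(s_0+s_1+s_2+s_3)/(\Lambda-1)$ and $x_{k+1}=x_k+s_k$. Then $x_{k+4}=\Lambda x_k$. Table \ref{tab:run} lists one period of these rational points. It shows that the piece with gradient $g_k$ is the only active one at $x_k$. The four ratios $(\phi(x_k)-\phi(x_{k+1}))/d_k$ exceed $0.022$, $0.010$, $0.0014$ and $0.0037$, respectively. This proves \eqref{eq:strict} for one period, and homogeneity gives it for all $k$.
\end{proof}

\begin{table}[ht]
\centering
\caption{One period of the planar run, rounded to four decimals. The value $-\phi(x_k)$, in bold, is the smallest of the three entries that follow $k$.}\label{tab:run}
\medskip
\begin{tabular}{crrrrr}
\toprule
$k$&$x_k^{(1)}$&$\varepsilon x_k^{(1)}+x_k^{(2)}/9$&$x_k^{(2)}$&$d_k$&$g_{k+1}\T s_k$\\
\midrule
0&\textbf{0.1326}&1.9364&17.4005&32.8069&1.0801\\
1&32.9396&\textbf{0.8563}&0.9971&8.1646&32\\
2&\textbf{0.9396}&9.0209&80.9971&40&80\\
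3&40.9396&1.0374&\textbf{0.9971}&253.5&39\\
4&\textbf{1.9396}&28.3214&254.4971&&\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem \ref{thm:example}]
We begin with $f(x)=\max\{x^{(1)},x^{(2)},x^{(3)}\}$ on $\R^3$.

\emph{Embedding the planar run.} Let $E$ be the $3\times2$ matrix whose rows are the gradients of the pieces of $\phi$, so that $\phi(x)=f(Ex)$. From the run of Lemma \ref{lem:planar}, define
\[
\bar x_k=Ex_k,\qquad\bar H_k=EH_kE\T,\qquad\bar g_k=\nabla f(\bar x_k).
\]
Then $E\T\bar g_k=g_k$. For a symmetric $3\times3$ matrix $H$, let $\mathcal B_k(H)$ be the result of \eqref{eq:update} with $s=-\alpha_kH\bar g_k$ and $y=\bar g_{k+1}-\bar g_k$. The map $\mathcal B_k$ is rational, homogeneous of degree one, and smooth near $\bar H_k$. Substitution shows that $\mathcal B_k(\bar H_k)=\bar H_{k+1}$. Hence $\bar H_0$ is a fixed point of
\[
\mathcal T=\Lambda^{-1}\,\mathcal B_3\circ\mathcal B_2\circ\mathcal B_1\circ\mathcal B_0.
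\]
This fixed point has rank two. We need a positive definite matrix whose orbit stays close to it.

\emph{A stable direction.} The determinant formula in \eqref{eq:B} is an identity of rational functions:
\[
\det\mathcal B_k(H)=\frac{\alpha_k\,\bar g_k\T H\bar g_k}{(\bar g_k-\bar g_{k+1})\T H\bar g_k}\,\det H.
\]
At $H=\bar H_k$, the fraction equals the ratio $\det H_{k+1}/\det H_k$ of the planar run. Its product over one period is therefore $\Lambda^2$. Thus $\det\mathcal T(H)=\theta(H)\det H$, where $\theta$ is smooth near $\bar H_0$ and $\theta(\bar H_0)=\Lambda^{-3}\Lambda^2=\Lambda^{-1}$.

Let $\mathcal A$ and $\ell$ be the derivatives of $\mathcal T$ and $\det$ at $\bar H_0$. Since $\bar H_0$ has rank two, $\ell\neq0$, and differentiation gives $\ell\circ\mathcal A=\Lambda^{-1}\ell$. Let $\Pi_s$ be the spectral projection of $\mathcal A$ for the eigenvalues of modulus less than one, and let $\Pi_u=I-\Pi_s$. The functional $\ell$ vanishes on the generalized eigenspace of every eigenvalue other than $\Lambda^{-1}$. So there is a $V$ in the range of $\Pi_s$ with $\ell(V)=1$.

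\emph{A positive definite orbit.} We use the classical Lyapunov--Perron construction of the stable manifold. Write $\mathcal T(\bar H_0+Z)=\bar H_0+\mathcal AZ+\mathcal N(Z)$. Fix $\rho<1$ larger than the spectral radius of $\mathcal A\Pi_s$. In the Banach space of sequences with norm $\sup_j\rho^{-j}\|Z_j\|$, consider the equation
\[
Z_j=t\mathcal A^jV+\sum_{i=0}^{j-1}\mathcal A^{j-1-i}\Pi_s\mathcal N(Z_i)-\sum_{i=j}^\infty\mathcal A^{j-1-i}\Pi_u\mathcal N(Z_i),\qquad j\ge0.
\]
Negative powers of $\mathcal A$ are taken on the range of $\Pi_u$, where they grow at most polynomially. Both sums are thus bounded linear operators applied to the sequence $(\mathcal N(Z_i))$. Moreover, $\mathcal N(0)=0$, and $\mathcal N$ has Lipschitz constant $O(t)$ on a ball of radius $O(t)$. For small $t>0$, the contraction mapping theorem gives a solution of norm $O(t)$ with $Z_0=tV+O(t^2)$. The equation implies $Z_{j+1}=\mathcal AZ_j+\mathcal N(Z_j)$, so $\mathcal T^j(\bar H_0+Z_0)=\bar H_0+Z_j$.

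The matrix $\widehat H_0=\bar H_0+Z_0$ has two positive eigenvalues by continuity, and its determinant is $t+O(t^2)$. It is therefore positive definite for small $t$.

\emph{The run.} Define $\hat x_0=\bar x_0$ and
\[
\hat x_{k+1}=\hat x_k-\alpha_k\widehat H_k\bar g_k,\qquad\widehat H_{k+1}=\mathcal B_k(\widehat H_k).
\]
By homogeneity, $\widehat H_{4j}=\Lambda^j(\bar H_0+Z_j)$. Hence $\|\widehat H_k-\bar H_k\|=O(t\Lambda^{k/4})$, uniformly in $k$. Summing a geometric series gives $\|\hat x_k-\bar x_k\|=O(t\Lambda^{k/4})$ as well.

The uniqueness of the active pieces and the inequalities \eqref{eq:strict} hold along $(\bar x_k)$ with margins of at least a fixed multiple of $\Lambda^{k/4}$. For small $t$ they therefore hold along $(\hat x_k)$. In particular $\nabla f(\hat x_k)=\bar g_k$. So $(\hat x_k,\widehat H_k)$ is an infinite BFGS run that satisfies \eqref{eq:armijo} and \eqref{eq:wolfe} whenever $c_1\le10^{-3}$. The directional derivative at the end of each step is positive, so $f$ is bounded below on each search ray. Also $|f(\hat x_k)|=O(\Lambda^{k/4})=O(2^k)$.

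\emph{More pieces.} For $3\le m\le n$, consider the function
\[
\max\bigl\{x^{(1)},\,x^{(2)},\,x^{(3)},\,2x^{(1)}+x^{(4)},\,\dots,\,2x^{(1)}+x^{(m)}\bigr\}
\]
on $\R^n$. Extend $\hat x_0$ by zeros and $\widehat H_0$ by an identity block. Since $\hat x_k^{(1)}<0$, the additional pieces are never active, and the run is unchanged. Every function \eqref{eq:max} with these values of $m$ and $n$ is obtained from this one by an invertible affine change of variables. This completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the finite termination theorem of Xie and W\"achter extends, when $c_1>1/3$, to every conical function started below the value at an apex. For all line search parameters, a run that does not terminate drives the objective to $-\infty$ geometrically. Such runs do occur with three pieces when $c_1\le10^{-3}$.

Three questions remain. We do not know whether termination always holds when $10^{-3}<c_1\le1/3$. The step sizes in Theorem \ref{thm:example} satisfy the Armijo--Wolfe conditions, but we do not claim that a particular bracketing procedure selects them. Finally, our proofs need a common apex, and they do not settle termination for convex piecewise linear functions that have none.

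\end{document}
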